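# Isotropic Transformers Approach the Global Optimum of the In-Context Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Chen and Sra showed that the in-context loss of a non-linear Transformer has approximate stationary points that are *isotropic*: after whitening, each weight block is a multiple of the identity. They asked whether such points are globally optimal. We prove that they can be chosen so that their loss tends, as depth grows, to the infimum over all depths and all parameters of their model. This holds for softmax attention and for a class of entrywise activations containing the exponential. The labels may have any rotation-invariant covariance, and the activation need not match it. We also compute the optimum. On Gaussian labels the entrywise activations reach the Bayes risk, while softmax pays an explicit penalty. We require a covariate density and more demonstrations than dimensions. For softmax, the latter condition is sharp.

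## 1 Introduction

A Transformer can predict the label of a query from demonstrations in its prompt. One explanation of this in-context learning is that the layers carry out an optimization algorithm [19]. For one layer of linear attention, the explanation is supported by global optimality: the best weights perform a preconditioned gradient step [3, 15].

Cheng, Chen and Sra [5] extended the picture to deep non-linear attention. Their main theorems concern *isotropic* networks, whose query, key and covariate-value matrices are scalar in whitened coordinates. They prove that the gradient norm of the loss has infimum zero on this family. They also show that the family converges to the Bayes predictor when the activation equals the kernel generating the labels.

Stationarity alone does not control the loss. If all query and key matrices vanish and the remaining weights are optimized, the result is an isotropic stationary point that ignores the covariates. Global optimality is posed as an open problem in [5, Section 5]. We study two questions.

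> **(Q1)** *Does the isotropic family contain near-stationary points whose loss is close to the global optimum?*
>
> **(Q2)** *What is that optimum when the activation does not match the labels?*

We answer both in the limit of large depth.

### 1.1 Main Contributions

1. Proposition 1 shows that isotropic networks approximate every equivariant predictor that is linear in the labels. For softmax, the label weights must have a constant sum, and this is the only restriction.
2. Proposition 2 computes the cost of that restriction. It is positive for the exponential kernel, which gives a precise form of the conjecture in [5, Section 3.3] that softmax loses statistical efficiency.
3. Theorem 1 treats networks that leave the covariates fixed. One activation is asymptotically optimal for every continuous dot-product kernel and every noise level.
4. **Theorem 2, our main result, gives isotropic parameters whose gradient tends to zero and whose loss tends to the global infimum, for arbitrary invariant label covariances.**
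5. Proposition 3 gives two settings in which one non-isotropic layer beats isotropic networks of every depth.

In the table, $n$ is the number of demonstrations and $d$ is the dimension. "Total" activations are defined in Example 2.

| Result | Attention | Label covariance | Covariate updates | Conclusion |
|---|---|---|---|---|
| Thm. 1 | total | dot-product kernel plus noise | no | optimal in the limit |
| Thm. 2 | total or softmax, $n>d$ | any invariant one | yes | optimal in the limit |
| Prop. 3(a) | softmax, $2\le n\le d$ | an invariant example | yes | gap at every depth |
| Prop. 3(b) | exponential | an invariant example | no | gap at every depth |

### 1.2 Related Work

**Loss landscape.** Global results are available for one linear layer [3, 15] and one ReLU layer [3]. For one softmax layer, Collins et al. [6] show under their assumptions that minimizers are isotropic, and Chen et al. [4] analyze training and approximate optimality. Gatmiry et al. [8] study global minimizers of linear attention with tied layers. Ott [17] finds non-isotropic minimizers for two tied linear layers. The closest results for deep untied networks are the stationarity theorems of [3, 5].

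**Kernel regression.** Yan et al. [21] approximate Gaussian kernel ridge regression with softmax attention and MLPs. Kang et al. [10] treat noisy Gaussian processes using matched kernel attention and a learnable skip connection. Both give quantitative guarantees, which we do not. Tandon et al. [20, Corollary 9] prove Bayes optimality of softmax attention, preceded by a bilinear layer, for a density-normalized Gaussian kernel. To our knowledge, optimality of deep isotropic non-linear attention was previously known only in such matched cases.

**Universality.** Existing approximation theorems use feed-forward layers [22] or additional linear maps [9, 14]. Interpolation by deep attention is studied in [1, 16]. Our layers have three effective scalar parameters and no spare coordinates. We borrow the use of Lie brackets from ensemble control [2, 13]. The view of hard attention as a max-affine partition appears in [14].

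## 2 Setup: In-context learning with isotropic Transformers

**Input data.** The covariates are $X=[x_1,\dots,x_{n+1}]\in\mathbb R^{d\times(n+1)}$, and the labels are $Y\in\mathbb R^{n+1}$. The learner sees $X$ and $y=(y_1,\dots,y_n)$, and predicts $y_{n+1}$. Write
$$\mathbb K(X)=\mathbb E[YY^\top\mid X]=\begin{bmatrix}K&\nu\\ \nu^\top&*\end{bmatrix},\qquad K\in\mathbb R^{n\times n}.$$

**The Transformer.** We use the model of [5, Theorem 2]. A layer has parameters $r\in\mathbb R$ and $A,B,C\in\mathbb R^{d\times d}$. It updates all tokens $j\le n+1$ simultaneously:
$$x_j\leftarrow x_j+A\sum_{i\le n}P_{ji}x_i,\qquad y_j\leftarrow y_j+r\sum_{i\le n}P_{ji}y_i. \tag{2.1}$$
The attention weights $P_{ji}$ are computed from the scores $Bx_i\cdot Cx_j$. We regard $P$ as a square matrix with last column zero. The query's label entry starts at $0$, and the prediction is minus its final value. Thus the prediction is $\alpha(X)\cdot y$ for a *coefficient vector* $\alpha(X)\in\mathbb R^n$.

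**The in-context loss.** Put $\mathcal L(\alpha)=\mathbb E(y_{n+1}-\alpha(X)\cdot y)^2$. A $k$-layer network with parameters $\vartheta$ has loss $f_k(\vartheta)=\mathcal L(\alpha_\vartheta)$. Define
$$f^*=\inf_k\inf_\vartheta f_k(\vartheta),\qquad \mathcal L_{\rm lin}=\inf_\alpha\mathcal L(\alpha),\qquad \mathcal L_{\rm sum}=\inf_{\mathbf 1\cdot\alpha\ \text{constant}}\mathcal L(\alpha),$$
where $\alpha$ ranges over Borel maps.

Randomly shuffling the demonstrations changes neither $f_k$ nor the assumptions below. We therefore take the demonstrations to be exchangeable. If $Y\mid X$ is centered Gaussian, then $\mathcal L_{\rm lin}$ is the Bayes risk.

### 2.1 Examples of Attention Modules

**Example 1 (Softmax).** Here $P_{ji}=e^{Bx_i\cdot Cx_j}/\sum_{l\le n}e^{Bx_l\cdot Cx_j}$.

**Example 2 (Total activations).** Here $P_{ji}=\sigma(Bx_i\cdot Cx_j)$. Call a continuous $\sigma$ *total* if the functions $s\mapsto\sigma(ws)$, $w\in\mathbb R$, span a dense subspace of $C[-R,R]$ for every $R$. This forces $\sigma(0)\ne0$.

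The exponential is total, since derivatives in $w$ at $0$ give all monomials. So is the biased ReLU $\max(s+b,0)$ for any $b>0$. Small $w$ give the affine functions on $[-R,R]$, and other $w$ place a kink at any nonzero point.

### 2.2 Assumptions

**Assumption 1 (Symmetry).** We have $\mathbb E|Y|^2<\infty$. For some $\Sigma\succ0$ and all orthogonal $U$, the matrix $U_\Sigma=\Sigma^{1/2}U\Sigma^{-1/2}$ satisfies $U_\Sigma X\overset d=X$ and $\mathbb K(U_\Sigma X)=\mathbb K(X)$.

**Assumption 2 (Density).** We have $n>d\ge2$. The law of $\Sigma^{-1/2}X$ has a density with respect to Lebesgue measure or to the uniform measure on $(S^{d-1})^{n+1}$.

**Assumption 3 (Attention).** Either the attention is softmax, or the activation is total and $X$ is bounded.

Assumption 1 is the distributional hypothesis of [5]. The Gaussian, spherical and Gaussian-mixture covariates considered there all have the required density.

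The *isotropic family* $\mathcal S_k$ consists of the $k$-layer parameters with arbitrary $r_\ell$ and
$$A_\ell=a_\ell I,\qquad B_\ell=b_\ell\Sigma^{-1/2},\qquad C_\ell=c_\ell\Sigma^{-1/2}.$$
Let $\mathcal S_k^0$ be the subfamily with all $a_\ell=0$. We call $w=b_\ell c_\ell$ the *scale* of the layer.

## 3 Isotropic Transformers *can* approximate equivariant linear predictors

Call $\alpha$ *equivariant* if it is unchanged by $X\mapsto U_\Sigma X$ and its entries are permuted along with the demonstrations.

**Proposition 1.** *Under Assumptions 1–3, let $\alpha$ be bounded, Borel and equivariant. For softmax, suppose also that $\mathbf 1\cdot\alpha$ is constant. Then there are isotropic networks whose coefficient vectors $\alpha_m$ satisfy*
$$\mathbb E\big[(1+\operatorname{tr}\mathbb K(X))\,|\alpha_m-\alpha|^2\big]\to0.$$

The proof is in Appendix B.1. Covariate updates translate all tokens by a vector computed from the demonstrations, and later undo the translation. Label updates made in between see new attention patterns. Differences and commutators of these patterns write to the query without changing the demonstrations.

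### 3.1 Case Study: The cost of softmax normalization

**Proposition 2.** *Suppose $\mathbb E|Y|^2<\infty$.*

*(a) Every softmax network satisfies $\mathbf 1\cdot\alpha=1-\prod_\ell(1+r_\ell)$. Hence $f^*\ge\mathcal L_{\rm sum}$.*

*(b) If $K$ is almost surely invertible, then*
$$\mathcal L_{\rm sum}=\mathcal L_{\rm lin}+\min_{c\in\mathbb R}\ \mathbb E\,\frac{(c-\mathbf 1^\top K^{-1}\nu)^2}{\mathbf 1^\top K^{-1}\mathbf 1}. \tag{3.1}$$
*The last term vanishes exactly when $\mathbf 1^\top K^{-1}\nu$ is almost surely constant.*

*(c) That term is positive if the $x_i$ are independent and uniform on $S^{d-1}$, $d\ge2$, and $\mathbb K_{ij}=e^{x_i\cdot x_j}$.*

*Proof.* (a) Feed in $y=\mathbf 1$. Each row of $P$ sums to one, so each layer adds the same number to every label. The demonstration labels end at $\prod_\ell(1+r_\ell)$, and the query's entry stays one less.

(b) This is the calculation behind ordinary kriging [7], which is the case $c=1$. With $\alpha^\circ=K^{-1}\nu$,
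$$\mathcal L(\alpha)=\mathcal L_{\rm lin}+\mathbb E(\alpha-\alpha^\circ)^\top K(\alpha-\alpha^\circ).$$
Minimizing pointwise under $\mathbf 1\cdot\alpha=c$ gives the integrand in (3.1). Its expectation is at most $\mathcal L(c\mathbf 1/n)<\infty$ and is a strictly convex quadratic in $c$. So the minimum is attained.

(c) The kernel is strictly positive definite, so $u=K^{-1}\mathbf 1$ exists and is nonzero. If the penalty vanished, then $q\mapsto\sum_i u_ie^{x_i\cdot q}$ would be constant on the sphere. This kernel has a positive eigenvalue on every space of spherical harmonics. The nonzero atomic measure $\sum_i u_i\delta_{x_i}$ would therefore be a multiple of the uniform measure, which is impossible. ∎

## 4 Optimization Landscape Results

As in [5], statements about gradients presuppose that $f_k$ is differentiable. By dominated convergence, this holds for $C^1$ activations with bounded $X$. It holds for softmax if $\mathbb E|Y|^2\|X\|^p<\infty$ for all $p\ge 0$. The statements about loss values need no differentiability. Both theorems are proved in Appendix B.

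### 4.1 Theorem 1: With fixed covariates, the activation need not match the kernel

**Theorem 1.** *Let Assumptions 1–3 hold with a total activation, with $n>d$ weakened to $n\ge2$. Suppose*
$$\mathbb K_{ij}=\kappa(x_i^\top\Sigma^{-1}x_j)+\kappa_0\,1\{i=j\},$$
*where $\kappa$ is continuous and $\kappa_0\ge0$. Then there are $\vartheta_k\in\mathcal S_k^0$ with*
$$f_k(\vartheta_k)\to f^*=\mathcal L_{\rm lin}.$$
*If the $f_k$ are differentiable, one can also arrange $\|\nabla_{r,B,C}f_k(\vartheta_k)\|\to0$.*

These networks perform the functional descent update of [5], with a signed step size and a scale that vary between layers.

### 4.2 Theorem 2: The isotropic family is globally optimal in the limit of depth

**Theorem 2.** *Under Assumptions 1–3, there are $\vartheta_k\in\mathcal S_k$ with*
$$\lim_{k\to\infty}f_k(\vartheta_k)=f^*=\begin{cases}\mathcal L_{\rm lin}&\text{for a total activation},\\ \mathcal L_{\rm sum}&\text{for softmax}.\end{cases}$$
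*If the $f_k$ are differentiable, one can also arrange $\|\nabla f_k(\vartheta_k)\|\to0$. The gradient is taken in all parameters, including the non-isotropic directions.*

The formal theorem of [5] states that $\inf_{\mathcal S_k}\|\nabla f_k\|=0$. Theorem 2 adds that the near-stationary points can be chosen to compete with every network of the form (2.1), of any depth.

For example, on spherical covariates, exponential attention approaches the Bayes risk for each Gaussian label model used in the landscape experiments of [5]. This includes the ReLU process, whose covariance is obtained by taking absolute values of eigenvalues. For Gaussian labels with invertible $K$, softmax approaches the Bayes risk **if and only if** the Bayes weights have a constant sum.

### 4.3 When isotropy is not optimal

**Proposition 3.** *In each setting below, there are conditionally Gaussian labels satisfying Assumption 1 for which the stated inequality holds.*

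*(a) For softmax, independent standard Gaussian covariates, and any $2\le n\le d$,*
$$\inf f_1<\inf_k\inf_{\mathcal S_k}f_k.$$

*(b) For $\sigma=\exp$, independent covariates uniform in the unit ball, and any $n\ge1$, $d\ge2$,*
$$\inf f_1<\inf_k\inf_{\mathcal S^0_k}f_k.$$

Part (a) shows that $n>d$ is sharp for softmax. Part (b) shows that Theorem 2 needs covariate updates. It also shows that isotropy can fail to be optimal at depth one, where $A$ has no effect. The proof is in Appendix E.

## 5 Summary and Future Directions

Under Assumptions 1–3, restricting (2.1) to isotropic weights costs nothing in the limit of depth. The limiting loss depends on the attention module only through whether it is normalized by softmax. Three questions remain open.

- **Rates.** Our proof bounds neither the depth nor the size of the weights needed for a given accuracy.
- **Training.** We do not show that gradient-based training finds these parameters.
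- **Unbiased ReLU.** The activation $\max(s,0)$ is not total and is not covered, although every positive bias makes it total.

# Appendix

## A Reformulating the Problem

Substitute $x\to\Sigma^{-1/2}x$, $A\to\Sigma^{-1/2}A\Sigma^{1/2}$, $B\to B\Sigma^{1/2}$ and $C\to C\Sigma^{1/2}$. This preserves predictions and changes gradient norms by a factor bounded in terms of $\Sigma$. So take $\Sigma=I$.

Let $\lambda$ be the finite measure with density $\rho=1+\operatorname{tr}\mathbb K$ with respect to the law of $X$. Then
$$|\mathcal L(\alpha)^{1/2}-\mathcal L(\alpha')^{1/2}|\le\|\alpha-\alpha'\|_{L^2(\lambda)}. \tag{A.1}$$
A *bounded limit* means an almost sure limit of a uniformly bounded sequence. We will use the Lusin–Souslin theorem: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse [12, Section 15.A].

Describe $X$ by the coordinates $(z,\zeta,\mu)$, where
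$$\mu=\frac1n\sum_{i\le n}x_i,\qquad z_j=x_j-\mu,\qquad z=(z_1,\dots,z_n),\qquad \zeta=z_{n+1}.$$
Also put $v=\sum_{i,j\le n}(z_i\cdot z_j)^2z_i$.

**Lemma 1 (General position).** *Under Assumption 2, the following hold almost surely, with all indices at most $n$.*

*(a) Any $d$ of the $z_i$ are linearly independent, and no three are collinear. Also $(z_a-z_b)\cdot(z_i-z_j)\ne0$ whenever $a\ne b$ and $i\ne j$.*

*(b) $|z_i|^2\ne z_j\cdot z_l$ unless $j=l=i$.*

*(c) For $s_i=z_i\cdot\mu$, and also for $s_i=z_i\cdot v$, the sums $s_i+s_j$ with $i\le j$ are distinct.*

*Proof.* A polynomial that is nonzero somewhere on the connected analytic manifold $(S^{d-1})^{n+1}$ is almost surely nonzero, under either density hypothesis.

(a) For independence, take the chosen covariates to be $e_1,\dots,e_d$ and the others to be $-e_1$. Three collinear points form a null event under either reference measure. For the last claim, choose points in $\{\pm e_1\}$ with $x_a=-x_b$ and $x_i=-x_j$.

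(b) Take $x_i=-e_1$ and all other covariates equal to $e_1$. Since $n\ge3$, the vector $z_i$ is strictly the longest.

(c) The vectors $c\perp\mathbf 1$ with $c\cdot s\equiv0$ on the product of spheres form a permutation-invariant subspace of $\mathbf 1^\perp$. In the configuration from (b), both $\mu$ and $v$ are nonzero multiples of $e_1$, so this subspace is proper. The representation $\mathbf 1^\perp$ is irreducible, so the subspace is zero. ∎

**Canonical coordinates.** Order the demonstrations by decreasing $|z_i|$. Then apply the orthogonal map that makes $[z_1,\dots,z_d]$ upper triangular with positive diagonal. This normalization depends only on $z$. Up to null sets, equivariant functions of $X$, or of $z$, correspond to arbitrary Borel functions of the normalized data.

### A.1 Covariate layers

Let $\Phi_{a,w}$ be the map on $X$ given by a layer with $A=aI$ and scale $w$. Let $\mathcal C$ be the closure of the finite compositions of these maps under locally uniform convergence. It is closed under composition. Define
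$$\gamma_t(z,\zeta,\mu)=(z,\zeta,t\mu),\qquad \tau_\theta(z,\zeta,\mu)=(z,\zeta,\mu+\theta(z)).$$
Let $T_0$ be the set of continuous $\theta$ with $\tau_\theta\in\mathcal C$. Each such $\theta$ is equivariant, meaning that it is permutation invariant and $\theta(Uz)=U\theta(z)$.

For softmax, write
$$p_i(\xi)=\frac{e^{z_i\cdot\xi}}{\sum_{l\le n}e^{z_l\cdot\xi}},\qquad m(\xi)=\sum_{i\le n}p_i(\xi)z_i,$$
$$H(\xi)=Dm(\xi)=\sum_{i<j\le n}p_i(\xi)p_j(\xi)(z_i-z_j)(z_i-z_j)^\top. \tag{A.2}$$
At scale $w$, token $j$ has attention weights $p(wx_j)$.

**Lemma 2 (Translations).**

*(a) Every $\gamma_t$ lies in $\mathcal C$. The set $T_0$ is a vector space closed under locally uniform limits.*

*(b) For every $w$, the space $T_0$ contains $\frac1n\sum_{i,j\le n}\sigma(wz_i\cdot z_j)z_i$ in the entrywise case, and $\frac1n\sum_{j\le n}m(wz_j)$ for softmax.*

*(c) For softmax, if $\theta\in T_0$ is smooth, then $m(\theta)\in T_0$.*

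*Proof.* (a) The map $\Phi_{a,0}$ is $\gamma_{1+a}$ for softmax and $\gamma_{1+an\sigma(0)}$ otherwise. Moreover $\tau_\theta\tau_\eta=\tau_{\theta+\eta}$, and $\gamma_t\tau_\theta\gamma_{1/t}=\tau_{t\theta}$ for $t\ne0$. Closedness is inherited from $\mathcal C$.

(b) Let $\theta$ be the stated function. The map $\Phi_{\varepsilon,w}\gamma_\varepsilon$ changes $(z,\zeta)$ by $O(\varepsilon)$ and produces the mean $\varepsilon(\mu+\theta(z))+o(\varepsilon)$, locally uniformly. Hence $\gamma_{1/\varepsilon}\Phi_{\varepsilon,w}\gamma_\varepsilon\to\tau_\theta$.

(c) Fix $a>0$ and apply $\Phi_{a,1/R}\tau_{R\theta}$. The weights of token $j$ are $p(\theta+(z_j+\mu)/R)$. Locally uniformly, the new centered tokens and mean are
$$z_j+\frac aR H(\theta)z_j+O(R^{-2}),\qquad (1+a)(\mu+R\theta)+a\,m(\theta)+O(R^{-1}).$$
Now apply $\gamma_{1/(1+a)}$, followed by $\tau_{-R\theta}$. The last map evaluates $\theta$ at the new centered tokens. As $R\to\infty$, the composition therefore tends to translation by
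$$\theta_a=\frac a{1+a}m(\theta)-a\,D\theta(z)[H(\theta)z].$$
Thus $\theta_a\in T_0$, and $m(\theta)=3(2\theta_1-\theta_2)\in T_0$. ∎

### A.2 Label layers

A *basic matrix* is the attention matrix, at any scale, of the configuration $\tau_\theta\gamma_t(X)$, where $t\ne0$ and $\theta\in T_0$. It is bounded by Assumption 3.

Let $\mathcal G$ be the closure of the finite products $\prod_l(I+r_lP_l)$ with $P_l$ basic, in the topology of convergence in every $L^p(\lambda)$, $p<\infty$. By Hölder's inequality, $\mathcal G$ is closed under multiplication.

Let $\mathfrak g$ consist of the bounded equivariant matrix functions $F$ with last column zero such that $e^{tF}\in\mathcal G$ for all real $t$. Write $\hat F$ for the upper-left $n\times n$ block. Define the space of *readouts*
$$\mathcal R=\{\alpha: E_\alpha\in\mathfrak g\},\qquad E_\alpha=e_{n+1}(\alpha^\top,0).$$
Note that $e^{-E_\alpha}=I-E_\alpha$.

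**Lemma 3.**

*(a) If an element of $\mathcal G$ has last row $(-\alpha^\top,1)$, then $\alpha$ is an $L^2(\lambda)$-limit of coefficient vectors of isotropic networks. In particular, this holds for all $\alpha\in\mathcal R$.*

*(b) $\mathfrak g$ is a Lie algebra, contains the basic matrices, and is closed under bounded limits.*

*(c) $\mathcal R$ is a vector space closed under bounded limits. If $\alpha\in\mathcal R$ and $F\in\mathfrak g$, then $\hat F^\top\alpha\in\mathcal R$.*

*The same holds for $\mathcal G_0,\mathfrak g_0,\mathcal R_0$, defined using only $t=1$ and $\theta=0$. The networks in (a) then have $A_\ell=0$.*

*Proof.* (a) To realize one factor, approximate $\tau_\theta\gamma_t$ by layers with $r=0$. Apply one layer with $a=0$. Then approximate the inverse $\gamma_{1/t}\tau_{-\theta}$ by layers with $r=0$.

For a fixed finite product, the resulting matrices acting on the labels converge locally uniformly in $X$. They are uniformly bounded on the support of $X$. For softmax the bound is $\prod_l(1+|r_l|)$, and otherwise the support is compact. So they converge in $L^2(\lambda)$. Now take the closure.

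(b) Use $(I+tP/N)^N\to e^{tP}$ and the product formulas
$$(e^{F/N}e^{G/N})^N\to e^{F+G},\qquad (e^{F/N}e^{G/N}e^{-F/N}e^{-G/N})^{N^2}\to e^{[F,G]}.$$
These converge uniformly on bounded sets of matrices. Closure under bounded limits follows from dominated convergence.

(c) This follows from (b) and the identity $[E_\alpha,F]=E_{\hat F^\top\alpha}$. ∎

We refer to the operation in (c) as *multiplying by $F$*.

## B Proofs of the Main Results

The key lemmas used here are proved in Appendices C and D.

### B.1 Proof of Proposition 1

For a total activation, combine Lemma 5 with Lemma 3(a).

For softmax, write $\alpha=c\mathbf 1/n+\beta$ with $\mathbf 1\cdot\beta=0$. By Lemma 8, $\beta$ is an $L^2(\lambda)$-limit of readouts $\beta_m$. Let $P_0$ be the attention matrix at scale zero. The matrix $(I-cP_0)(I-E_{\beta_m})$ lies in $\mathcal G$ and has last row $(-(c\mathbf 1/n+\beta_m)^\top,1)$. Apply Lemma 3(a). ∎

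### B.2 Proof of Theorem 2

**The optimal value.** Every network is linear in $y$, so $f^*\ge\mathcal L_{\rm lin}$. For softmax, Proposition 2(a) gives $f^*\ge\mathcal L_{\rm sum}$.

Conversely, take any $\alpha$ of finite loss, with constant sum $c$ in the softmax case. In the entrywise case set $c=0$. Replace $\alpha$ by $c\mathbf 1/n$ wherever $|\alpha|>R$. The loss converges to $\mathcal L(\alpha)$ as $R\to\infty$, so we may assume that $\alpha$ is bounded.

The functional $\mathcal L$ is convex and invariant under orthogonal maps and permutations of the demonstrations. Averaging over this compact group makes $\alpha$ equivariant, preserves a constant sum, and does not increase the loss. Proposition 1 and (A.1) now show that $\inf_k\inf_{\mathcal S_k}f_k$ equals the claimed value. Adding zero layers shows that $\inf_{\mathcal S_k}f_k$ is nonincreasing in $k$, so it converges to that value.

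**Stationarity.** This step is the symmetry argument of [3, 5], in the form of symmetric criticality [18]. Conjugating all $A_\ell,B_\ell,C_\ell$ by one orthogonal matrix preserves $f_k$. The fixed subspace of this action is $\mathcal S_k$. Hence $\nabla f_k(\vartheta)\in\mathcal S_k$ whenever $\vartheta\in\mathcal S_k$.

Let $\vartheta_{k,\varepsilon}$ minimize the coercive function $f_k+\varepsilon\|\vartheta\|^2$ on $\mathcal S_k$. Then the full gradient satisfies $\nabla f_k(\vartheta_{k,\varepsilon})=-2\varepsilon\vartheta_{k,\varepsilon}$. Comparison with $\vartheta=0$ gives
$$\|\nabla f_k(\vartheta_{k,\varepsilon})\|^2\le4\varepsilon\,\mathbb E y_{n+1}^2.$$
Also $f_k(\vartheta_{k,\varepsilon})\to\inf_{\mathcal S_k}f_k$ as $\varepsilon\to0$. Choose $\varepsilon=\varepsilon_k$ sufficiently small. ∎

### B.3 Proof of Theorem 1

Lemma 4 gives $\nu\in\mathcal R_0$. Together with Lemma 3(c), it shows that $\mathcal R_0$ is stable under multiplication by $K$. The spectrum of $K$ lies in a fixed compact subset of $[0,\infty)$. Polynomial approximation therefore gives
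$$\alpha_\varepsilon=(K+\varepsilon I)^{-1}\nu\in\mathcal R_0.$$
Since $\mathbb K\succeq0$, the vector $\nu$ lies in the range of $K$. The conditional loss of $\alpha_\varepsilon$ given $X$ thus tends to the conditional minimum as $\varepsilon\downarrow0$. It is at most $\mathbb E[y_{n+1}^2\mid X]$. Hence $\mathcal L(\alpha_\varepsilon)\to\mathcal L_{\rm lin}$.

Lemma 3(a) and (A.1) give the claim about the loss. The stationarity argument of B.2 applies with $A$ held at zero. ∎

## C Key Lemmas for Total Activations

For continuous $g$, $t\in\mathbb R$ and $\theta\in T_0$, define $F(g,t,\theta)$ by
$$F(g,t,\theta)_{ji}=g\big((z_i+t\mu+\theta)\cdot(z_j+t\mu+\theta)\big),\qquad i\le n,\ j\le n+1,$$
with last column zero. By totality and Lemma 3(b), this matrix lies in $\mathfrak g$; the case $t=0$ is a uniform limit. Likewise $F(g,1,0)\in\mathfrak g_0$. Let $J$ be the matrix obtained from $g\equiv1$.

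**Lemma 4 (Isolating the query).** *For $n\ge2$, the mask $M=\operatorname{diag}(I_n,0)$ lies in $\mathfrak g_0$. Consequently, the first $n$ entries of the last row of any $F\in\mathfrak g$ form an element of $\mathcal R$. The same holds for $\mathfrak g_0$ and $\mathcal R_0$.*

*Proof.* By bounded limits, $N_\Delta=F(1_\Delta,1,0)\in\mathfrak g_0$ for every interval $\Delta$. On the sphere, $M=N_{\{1\}}$ almost surely.

In the Lebesgue case, the inner products $x_i\cdot x_j$, $i\le j$, are almost surely distinct. Partition their bounded range into intervals, with mesh tending to zero. At most $n(n+1)$ of the $N_\Delta$ are nonzero at any $X$. Eventually these are exactly the members of
$$\mathcal E=\{e_ie_i^\top\}_{i\le n}\cup\{e_ie_j^\top+e_je_i^\top\}_{i<j\le n}\cup\{e_{n+1}e_i^\top\}_{i\le n}.$$
Taking the bounded limit of $\sum_\Delta[N_\Delta,[N_\Delta,F]]$ shows that $\mathfrak g_0$ is stable under
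$$\Omega F=\sum_{E\in\mathcal E}[E,[E,F]].$$

Write $J=M+J_1+J_2$, where $J_1$ is the off-diagonal part of the demonstration block and $J_2$ is the last row. We have
$$\sum_E E^2=nM,\qquad \sum_E EME=nM,\qquad \sum_E EJ_1E=J_1,\qquad \sum_E EJ_2E=0.$$
It follows that $\Omega M=0$, $\Omega J_1=(2n-2)J_1$ and $\Omega J_2=nJ_2$. Therefore
$$(\Omega-n)(\Omega-2n+2)J=n(2n-2)M,$$
so $M\in\mathfrak g_0$. Finally, $[F,M]=F-MF$ retains only the last row of $F$. ∎

**Lemma 5.** *For a total activation, $\mathcal R$ is dense in the equivariant maps in $L^2(\lambda;\mathbb R^n)$.*

*Proof.* We work in canonical coordinates.

**Step 1: Functions of the demonstrations.** Let $\Psi$ be the set of bounded scalar functions $\psi$ such that $\varphi\mathbf 1\in\mathcal R$ implies $\psi\varphi\mathbf 1\in\mathcal R$. It is a unital algebra closed under bounded limits. Multiplying by $F(g,t,0)$ and then by $J$ shows that $\Psi$ contains
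$$\sum_{i,j\le n}g(q_{ij}(t)),\qquad q_{ij}(t)=z_i\cdot z_j+t(s_i+s_j)+t^2|\mu|^2,$$
where $s_i=z_i\cdot\mu$.

Take monomials $g$ and rational $t$. By Newton's identities, these countably many sums determine the polynomial $\prod_{i,j}(u-q_{ij}(t))$ in $(u,t)$. Hence they determine the multiset of polynomials $q_{ij}$.

By Lemma 1(c), the polynomials of multiplicity one are the $q_{ii}$. These give the $s_i$, and the linear coefficient of each remaining polynomial identifies its pair $\{i,j\}$. We recover all $s_i$ and $z_i\cdot z_j$ up to relabeling. Since the $z_i$ span $\mathbb R^d$, this determines the canonical $(z,\mu)$.

By Lusin–Souslin and the functional monotone class theorem, $\Psi$ contains every bounded Borel function of $(z,\mu)$.

**Step 2: Directions and translations.** Put $b_g=\hat F(g,0,0)\mathbf 1$ and $\theta_g=\sum_i(b_g)_iz_i$. By Lemma 2 and totality, $\theta_g\in T_0$.

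Fix $z$ in general position. By Lemma 1(b) and interpolation, each coordinate vector of $\mathbb R^n$ equals $b_g$ for some polynomial $g$. As $g$ runs over the rational polynomials, the $b_g$ are therefore dense in $\mathbb R^n$, and the $\theta_g$ are dense in $\mathbb R^d$.

**Step 3: Functions of the query.** Apply Lemma 4 to $F(e^{w\,\cdot},0,\theta)$ and multiply by $J$. Use Step 1, and then multiply by $F(g,0,0)$. For every bounded $\psi$, we obtain the readout
$$\psi(z,\mu)\sum_{i\le n}e^{w(z_i+\theta)\cdot(\zeta+\theta)}\ b_g.$$

Suppose an equivariant $\beta\in L^2(\lambda)$ is orthogonal to these readouts. Condition on $(z,\mu)$, and let $\omega_g$ be the conditional law of $\zeta$ multiplied by $\rho\,\beta\cdot b_g$. This is a finite signed measure with compact support. Almost surely,
$$\int\sum_i e^{w(z_i+\theta)\cdot(\zeta+\theta)}\,d\omega_g(\zeta)=0$$
for all rational $w$ and rational polynomials $g,g'$, with $\theta=\theta_{g'}$. By continuity, the identity extends to all $w\in\mathbb R$ and $\theta\in\mathbb R^d$.

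Set $\theta=u/w$, divide by $e^{|u|^2/w}$, and let $w\to0$. This gives
$$\Big(\sum_i e^{u\cdot z_i}\Big)\int e^{u\cdot\zeta}\,d\omega_g=0\qquad\text{for all }u\in\mathbb R^d.$$
So $\omega_g=0$ for every rational $g$. By Step 2, $\beta=0$. ∎

## D Key Lemmas for Softmax

Let $T$ be the closure in probability of the smooth members of $T_0$.

**Lemma 6 (Every translation is available).** *$T$ contains every Borel equivariant map $\theta(z)\in\mathbb R^d$.*

*Proof.* By Lemma 2, $T$ is a vector space stable under $\theta\mapsto m(\theta)$. Difference quotients give $H(\theta)\eta\in T$ for $\theta,\eta\in T$. Also
$$m(\xi)=H(0)\xi+\frac1{2n}\sum_i(z_i\cdot\xi)^2z_i+O(|\xi|^3).$$
Since $\sum_{j\le n}z_j=0$, dividing the function in Lemma 2(b) by $w^2$ and letting $w\to0$ gives $v\in T$.

Let $\mathcal A$ be the closure in probability of the unital algebra generated by the $H(\theta)$, $\theta\in T$. It is closed under transposition, and $\mathcal AT\subset T$. The events $E$ with $1_EI\in\mathcal A$ form a $\sigma$-algebra $\mathcal F$. Approximation by simple functions shows that $T$ is stable under multiplication by $\mathcal F$-measurable scalars.

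**Step 1: Irreducibility.** Put $s_i=z_i\cdot v$ and $\delta_{ij}=z_i-z_j$. By (A.2), $H(tv)$ is a positive multiple of
$$\sum_{i<j}e^{t(s_i+s_j)}\delta_{ij}\delta_{ij}^\top.$$
Fix $z$ in general position. By Lemma 1(c) and the Vandermonde determinant, the span of the $H(tv)$, $t\in\mathbb N$, contains each $\delta_{ij}\delta_{ij}^\top$.

A common invariant subspace must therefore contain, or be orthogonal to, each $\delta_{ij}$. If it contained $\delta_{1i}$ and were orthogonal to $\delta_{1j}$, then neither alternative would hold for $\delta_{ij}$. The $\delta_{1i}$ span $\mathbb R^d$, so the subspace is $0$ or $\mathbb R^d$.

Enumerate the finite products of these $H(tv)$ as $W_1=I,W_2,\dots$. Almost surely, the vectors $W_lu$ span $\mathbb R^d$ for every $u\ne0$.

**Step 2: Eigenvalues are $\mathcal F$-measurable.** This step is the central-support construction from operator algebras [11]. Let $G\in\mathcal A$ be symmetric. The function $1_{(c,\infty)}$ is a pointwise limit of polynomials, so $Q=1_{(c,\infty)}(G)\in\mathcal A$. For the same reason, $\mathcal A$ contains the range projection of $\sum_{l\le L}W_lQW_l^\top$.

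By Step 1, these projections converge to $1\{Q\ne0\}I$. Hence $\lambda_{\max}(G)$ is $\mathcal F$-measurable.

**Step 3: A frame.** Relabel so that $s_1>s_2>\cdots$, and put $\delta=z_1-z_2$. For $\eta\in T$, as $t\to\infty$,
$$H(tv+\eta)=e^{-(tv+\eta)\cdot\delta}(\delta\delta^\top+o(1)),\qquad m(tv)=z_1-e^{-tv\cdot\delta}(\delta+o(1)).$$
The first formula gives
$$\frac{\lambda_{\max}(H(tv+\eta))}{\lambda_{\max}(H(tv))}\to e^{-\eta\cdot\delta}.$$
So $\eta\cdot\delta$ is $\mathcal F$-measurable for every $\eta\in T$. The second formula gives $z_1\in T$, and then
$$\delta=\lim_{t\to\infty}e^{tv\cdot\delta}(z_1-m(tv))\in T.$$

The vectors $u_l=W_l\delta$ lie in $T$ and span $\mathbb R^d$. For every $\eta\in T$, the scalar $u_l\cdot\eta=\delta\cdot W_l^\top\eta$ is $\mathcal F$-measurable. Apply Gram–Schmidt to the $u_l$, skipping dependent vectors. All choices and coefficients are $\mathcal F$-measurable. We obtain a random orthogonal matrix $O$ with columns in $T$, such that $O^\top\eta$ is $\mathcal F$-measurable for every $\eta\in T$.

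**Step 4: Recovering the configuration.** For each fixed $\xi$, the vector $O^\top m(O\xi)$ is $\mathcal F$-measurable. As a function of $\xi$, it is the gradient of the cumulant generating function of the uniform law on the points $O^\top z_i$. All moments of this law are therefore $\mathcal F$-measurable.

The moments determine the lexicographically ordered list $z^\circ$ of these points. By Lusin–Souslin, $z^\circ$ is $\mathcal F$-measurable. Every Borel equivariant $\theta$ satisfies $\theta(z)=O\theta(z^\circ)$, and hence lies in $T$. ∎

**Lemma 7 (Translates of a cone).** *Let $N\subset\mathbb R^q$ be a nonempty open convex polyhedral cone whose closure contains no line. Let $\omega$ be a finite signed measure with $\int1_N(x+\theta)\,d\omega(x)=0$ for almost every $\theta$. Then $\omega=0$.*

*Proof.* Up to null sets, divide $N$ into finitely many simplicial cones $N_j$. Let $D_j$ be the product of the directional derivatives along the generators of $N_j$. As distributions, $D_j1_{N_j}=c_j\delta_0$ with $c_j>0$. Hence
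$$\Big(\prod_jD_j\Big)1_N=Q(\nabla)\delta_0,\qquad Q(\nabla)=\sum_jc_j\prod_{l\ne j}D_l.$$
Some vector has positive inner product with all the generators, and $Q$ is positive there. So $Q$ is a nonzero polynomial.

The hypothesis says that $1_N*\check\omega=0$, where $\check\omega$ is the reflection of $\omega$. Thus $Q(\nabla)\check\omega=0$. The Fourier transform of $\check\omega$ vanishes wherever $Q(i\xi)\ne0$, and so vanishes everywhere by continuity. ∎

**Lemma 8.** *For softmax, the $L^2(\lambda)$-closure of $\mathcal R$ contains every equivariant $\beta\in L^2(\lambda;\mathbb R^n)$ with $\mathbf 1\cdot\beta=0$.*

*Proof.* Work in canonical coordinates. Let $\bar p(\xi)=\lim_{R\to\infty}p(R\xi)$, the uniform distribution on the maximizers of $z_i\cdot\xi$. Let $P(w,t,\theta)$ and $\bar P(w,t,\theta)$ be the attention matrices whose $j$th rows are given by
$$p(wz_j+t\mu+\theta)\quad\text{and}\quad\bar p(wz_j+t\mu+\theta).$$
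By Lemma 6 and bounded limits of basic matrices, both lie in $\mathfrak g$ for all real $w,t$ and all Borel $\theta=\theta(z)$.

**Step 1: Isolating the query.** We claim that, for any Borel $\theta_0(z)$ and $\theta_1(z)$,
$$\bar p(\zeta+\theta_1)-\bar p(\zeta+\theta_0)\in\mathcal R. \tag{D.1}$$
Put $\theta_s=(1-s)\theta_0+s\theta_1$, and partition $[0,1]$ into equal intervals. For one interval $[s,s']$, let $E$ be the event that $\bar p(z_j+\theta_s)=\bar p(z_j+\theta_{s'})$ for all $j\le n$. This event depends only on $z$. The matrix
$$\bar P\big(1,0,\theta_s+1_E(\theta_{s'}-\theta_s)\big)-\bar P(1,0,\theta_s)$$
lies in $\mathfrak g$, and its first $n$ rows vanish. Hence $1_E(\bar p(\zeta+\theta_{s'})-\bar p(\zeta+\theta_s))\in\mathcal R$.

Sum these readouts over the partition. Each path $s\mapsto\bar p(z_j+\theta_s)$, $j\le n+1$, is piecewise constant with at most $n^2$ breakpoints. So the sums are uniformly bounded.

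The event $E$ can fail only on an interval containing a breakpoint of a demonstration. Those finitely many breakpoints are determined by $z$. Given the demonstrations, the query lies in any specified affine hyperplane with probability zero. Almost surely, then, the query's maximizer is unique at each such breakpoint, and is constant nearby. For fine partitions the omitted increments are zero, and the sum telescopes. This proves (D.1).

**Step 2: Selecting one coordinate.** Choose an edge $[z_a,z_b]$ of the convex hull of the demonstrations, and put $u=z_a-z_b$. By Lemma 1(a), there is a vector $\xi_0$ such that $z_i\cdot\xi_0$ is maximal exactly at $i=a,b$. These choices can be made measurably: enumerate the pairs $(a,b)$ and the projections of rational vectors onto $u^\perp$, and take the first that works.

The numbers $u\cdot z_j$, $j\le n$, are distinct. Let $l$ index the largest, and let $c$ be the midpoint of the two largest. As $R\to\infty$, the demonstration block of $\bar P(1,0,R\xi_0-cu/|u|^2)$ tends to
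$$\mathbf 1e_b^\top+e_l(e_a-e_b)^\top.$$
By Lemma 3(c),
$$\alpha\in\mathcal R,\quad\mathbf 1\cdot\alpha=0\quad\Longrightarrow\quad\alpha_l(e_a-e_b)\in\mathcal R. \tag{D.2}$$

**Step 3: Products of cone indicators.** Write $\chi=\bar p_l$. For fixed $z$, this function agrees Lebesgue almost everywhere with the indicator of
$$N=\{\xi:(z_l-z_i)\cdot\xi>0\text{ for all }i\le n,\ i\ne l\}.$$
This open cone contains $u$. Its closure contains no line, because the $z_l-z_i$ span $\mathbb R^d$. Also $\chi(\xi-Ru)\to0$ for every $\xi$ as $R\to\infty$.

Apply (D.2) to (D.1), with $\theta_1=\theta$ and $\theta_0=\theta-R1_Eu$, where $E$ is any event determined by $z$. Letting $R\to\infty$ gives the readout
$$1_E\,\chi(\zeta+\theta)(e_a-e_b).$$
Multiply it by $\bar P(R,1,\theta'-Rz_a)$. Rows $a$ and $b$ of this matrix are $\bar p(\mu+\theta')$ and $\bar p(\mu+\theta'-Ru)$. Applying (D.2) and letting $R\to\infty$ gives
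$$1_E\,\chi(\zeta+\theta)\chi(\mu+\theta')(e_a-e_b)\in\mathcal R.$$
Finally, multiplication by $P(w,0,-wz_b)$ gives
$$1_E\,\chi(\zeta+\theta)\chi(\mu+\theta')\big(p(wu)-\mathbf 1/n\big)\in\mathcal R. \tag{D.3}$$

**Step 4: Density.** The readouts (D.3) have sum zero. Suppose an equivariant $\beta\in L^2(\lambda)$ of sum zero is orthogonal to all of them. Fix $w$. Given $z$, let $\omega_z$ be the conditional law of $(\zeta,\mu)$ multiplied by $\rho\,\beta\cdot p(wu)$.

Use constant $\theta,\theta'$ in (D.3). Since $E$ is arbitrary, Fubini's theorem shows that, for almost every $z$,
$$\int1_{N\times N}\big((\zeta,\mu)+(\theta,\theta')\big)\,d\omega_z=0\qquad\text{for almost every }(\theta,\theta').$$
Lemma 7 gives $\omega_z=0$. Hence $\beta\cdot p(wu)=0$ almost surely.

The numbers $u\cdot z_i$ are distinct, so the vectors $p(wu)$ for $w=0,\dots,n-1$ form a basis, by the Vandermonde determinant. Therefore $\beta=0$. ∎

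## E Proof of Proposition 3

Write $q=x_{n+1}$. In both parts, take $y\sim\mathcal N(0,I_n)$ independent of $X$, and set $y_{n+1}=\beta(X)\cdot y$ for a bounded equivariant $\beta$. Assumption 1 holds, and $\mathcal L(\alpha)=\mathbb E|\alpha-\beta|^2$.

It suffices to choose $\beta$ with two properties:

- It is orthogonal to all the isotropic coefficient vectors in question.
- It is not orthogonal to the query's attention weights in some single layer.

The isotropic losses are then at least $\mathbb E|\beta|^2$. The single layer has smaller loss for a small $r$ of the appropriate sign.

**(a)** Let $V=\operatorname{span}(z_1,\dots,z_n)$, which has dimension $n-1<d$. Write $q=q_V+q_\perp$. Under isotropic softmax layers, differences of demonstration tokens stay in $V$, because attention rows sum to one. The query's weights depend only on its inner products with these differences. By induction, every isotropic coefficient vector is a function of the demonstrations and $q_V$.

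With $u$ uniform on $S^{d-1}$, define
$$h(X)=\mathbb E_u\,p((u\cdot q)u),\qquad \beta=h-\mathbb E[h\mid x_1,\dots,x_n,q_V].$$
Then $\beta$ has the first property. The layer with $B=C=e_1e_1^\top$ gives the query the weights $p((e_1\cdot q)e_1)$. By rotation invariance,
$$\mathbb E\,\beta\cdot p((e_1\cdot q)e_1)=\mathbb E\,\beta\cdot h=\mathbb E|\beta|^2.$$

It remains to show that $\beta\ne0$. Otherwise, for almost every set of demonstrations, the continuous function $q\mapsto h$ would not depend on $q_\perp$. Replace a nonzero $q_\perp$ by $Rq_\perp$ and let $R\to\infty$. Then $h$ tends to $\mathbb E_u\bar p((u\cdot q_\perp)u)$, which does not depend on $q_V$. So $h$ would be constant in $q$. But $\nabla_qh_i=z_i/(nd)\ne0$ at $q=0$.

**(b)** Let $\psi\ge0$ be a nonzero smooth radial function with compact support in the open unit ball. Define a differential operator in $q$ by
$$\mathcal D=\prod_{j\le n}\big(|x_j|^2\Delta-(x_j\cdot\nabla)^2\big),\qquad\text{and set}\qquad\beta=(\mathcal D\psi)(q)\,\mathbf 1.$$
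For a network in $\mathcal S_k^0$, each entry of $\alpha$ is a linear combination of functions $e^{wx_j\cdot q}$, with coefficients depending only on the demonstrations. The operator $\mathcal D$ annihilates each of them. Integration by parts gives $\mathbb E\,\beta\cdot\alpha=0$.

Now take one layer for which $W=B^\top C$ is not scalar. Then
$$\mathcal De^{x_i^\top Wq}=e^{x_i^\top Wq}\prod_{j\le n}\big(|x_j|^2|W^\top x_i|^2-(x_j\cdot W^\top x_i)^2\big).$$
Almost surely, $W^\top x_i$ is linearly independent of each $x_j$, including $x_i$. Every factor is therefore positive. Integration by parts gives $\mathbb E\sum_i\beta_ie^{x_i^\top Wq}>0$. ∎
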